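# A Counting Proof for Monte Carlo Projective Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the approximation guarantee for DOC, the projective clustering algorithm of Procopiuc, Jones, Agarwal, and Murali. It rests on one observation: a sample lies inside the box it generates, so boxes with few points are seldom generated. It needs neither discriminating sets nor a structure lemma for optimal clusters. Under the assumption on the density threshold α made in the original analysis, DOC returns a 2-approximate solution with probability at least 1 − 1/e, for every balance parameter 0 < β < 1/2. An eight-point example shows that this assumption cannot simply be omitted. If the algorithm's density test is deleted, the same proof gives the guarantee on width and quality for every α.

## 1. PROJECTIVE CLUSTERING BY SAMPLING

A projective cluster is a set of points that nearly agree on some of their coordinates. Procopiuc, Jones, Agarwal, and Murali [4] score such a cluster by trading its size against the number of these coordinates. Their algorithm DOC draws a seed and a small sample, finds the coordinates on which the sample stays near the seed, and collects all points that do the same. A *density test* discards the result if it holds less than an α fraction of the data. Their main theorem [4, Theorem 1] says that, with probability at least 1/2, the output has at least the optimal quality and at most twice the permitted width.

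The proof in [4] has three lemmas. The first shows that an optimal cluster is spread out along each unused coordinate. The second uses this to find a *discriminating set*, a sample that reveals exactly the coordinates of that cluster. The third finds a seed. The first lemma assumes a condition (∗), which says that lowering α does not improve the optimum. The theorem inherits this condition, although its statement does not repeat it.

Later work changed the algorithm. Yiu and Mamoulis [6] search for the coordinates by frequent itemset mining. Olson and Lyons [3] construct the clusters differently, which allows smaller samples and a better running time. For DOC itself we know of no proof other than the one in [4].

**Our Contributions.** We prove the theorem from a single counting lemma, which applies to any dense cluster and mentions neither optimality nor the quality measure. Under (∗), we obtain the full guarantee of [4], with success probability 1 − 1/e and without the restriction β ≥ 1/(4d). Without (∗), we show that the statement is false for DOC, and that it becomes true when the density test is deleted. The output of that variant need not be α-dense.

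**Counting versus discriminating.** The original proof treats a sample that selects an extra coordinate as a failure, so it must first study the optimal cluster to show that such samples are rare. We allow extra coordinates, provided that they do not cost too many points. The samples that do cost too many points are automatically rare, because each is drawn entirely from the few points that remain.

The original proof is already short, so the saving is in ingredients more than in lines. Without the density test, no property of the target cluster other than its density and width is needed. With the test, some use of (∗) is unavoidable. We use it once, after a pigeonhole step that takes the place of the first lemma of [4].

The counting principle is not new. It underlies dependent random choice [2, Lemma 2.1] and the Occam's razor bound [1], and random intersections have also been used for pattern mining [5]. The algorithm, the choice of seed, and the splitting of an interval of length 2w into halves come from [4]. What we add is the application of the principle to all sets of extra coordinates at once, with a threshold matched to the quality measure.

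Section 2 gives the definitions, Section 3 the proof, and Section 4 the counterexample. Section 5 concludes.

## 2. CLUSTERS AND THEIR QUALITY

We use the model of [4]. Fix a set $S$ of $n\ge1$ points in $\mathbb R^d$ and a width $w\ge 0$, and write $[d]=\{1,\dots,d\}$.

**DEFINITION 1.** A *cluster* is a pair $(C,D)$ with $C\subseteq S$ and $D\subseteq[d]$. It has *width $w$* if $|p_k-q_k|\le w$ for all $p,q\in C$ and $k\in D$. It is *$\alpha$-dense* if $|C|\ge\alpha n$.

**DEFINITION 2.** A *$\beta$-balanced quality measure* is a function $\mu$ with $\mu(0,0)=0$ that is increasing in both arguments, strictly in the first, and satisfies $\mu(a,b)=\mu(\beta a,b+1)$ for $a>0$ and $b\ge0$. The *quality* of $(C,D)$ is $\mu(|C|,|D|)$.

Strict monotonicity is also needed for Lemma 1 of [4]. Applying the balance identity $j$ times gives, for $a>0$,

$$a'>\beta^j a\quad\Longrightarrow\quad \mu(a',b+j)>\mu(a,b). \tag{1}$$

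Let $\mu^*$ be the largest quality of an $\alpha$-dense cluster of width $w$, and call a cluster that attains it *optimal*. One exists, since $(S,\emptyset)$ is a candidate. In [4], $D$ must also contain every coordinate along which $C$ has extent at most $w$. This does not affect $\mu^*$, because adding such coordinates never lowers the quality.

A *2-approximate solution* is a cluster of width $2w$ and quality at least $\mu^*$. The condition in [4, Lemma 1], that $\mu^*$ is unchanged when $\alpha$ is replaced by any $\alpha'\le\alpha$, can be written as

$$\text{no cluster of width } w\text{, of any size, has quality greater than }\mu^*. \tag{$*$}$$

Finally, for $p\in S$ and $D\subseteq[d]$, define the box

$$B_{p,D}=\{x\in\mathbb R^d : |x_k-p_k|\le w\text{ for all }k\in D\}.$$

## 3. MATCHING AN OPTIMAL CLUSTER

Figure 1 shows the algorithm of [4]. Its parameters, rounded up to integers, are

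$$r=\left\lceil\frac{\log(2d)}{\log(1/(2\beta))}\right\rceil,\qquad m=\left\lceil(2/\alpha)^r\ln4\right\rceil .$$

Points are drawn independently and with replacement, as the analysis in [4] also requires. We call each pass through the inner loop a *trial*. Every trial produces a cluster of width $2w$.

```
DOC(S, α, β)
  repeat ⌈2/α⌉ times:
      draw a seed p uniformly from S
      repeat m times:
          draw a sample X uniformly from S^r
          D ← {k : |q_k − p_k| ≤ w for every q in X}
          C ← S ∩ B_{p,D}
          if |C| < αn, discard (C, D)              (density test)
  return a kept cluster of largest quality, or (∅, ∅) if none was kept
```

**Figure 1: The DOC algorithm.**

For $0<\beta<1/2$ we have $r\ge1$, and therefore

$$(2\beta)^r\le\frac1{2d},\qquad e^{-m\alpha^r/3}\le4^{-2/3}<\frac12. \tag{2}$$

These are the only facts about $r$ and $m$ that the proof uses.

### 3.1 Correctness and running time

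**LEMMA 1.** *Let $0<\alpha<1$ and $0<\beta<1/2$, and let $(C^*,D^*)$ be any $\alpha$-dense cluster of width $w$. With probability at least $1-1/e$, some trial has $p\in C^*$ and $D\supseteq D^*$, and satisfies*

$$D=D^*\qquad\text{or}\qquad|C^*\cap B_{p,D}|>(2\beta)^{j}\,|C^*|,\ \text{ where } j=|D\setminus D^*|. \tag{3}$$

PROOF. Call such a trial *good*. Fix a seed $p\in C^*$ and put $N=|C^*|$. Each of the $N^r$ samples from $C^*$ yields a set $D\supseteq D^*$ and lies in $C^*\cap B_{p,D}$. Hence a set $D$ that violates (3) comes from at most $((2\beta)^jN)^r\le(2d)^{-j}N^r$ of these samples. Summing over $D$, the fraction of the $N^r$ samples that violate (3) is at most

$$\sum_{j=1}^d\binom dj(2d)^{-j}=\Big(1+\frac1{2d}\Big)^d-1\le\sqrt e-1<\frac23 .$$

So a trial with this seed is good with probability at least $N^r/(3n^r)\ge\alpha^r/3$. By (2), at least one of its $m$ trials is good with probability at least $1/2$. A random seed lies in $C^*$ with probability at least $\alpha$, so the probability that the whole run has no good trial is at most $(1-\alpha/2)^{2/\alpha}\le1/e$. □

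**THEOREM 1.** *Let $0<\alpha<1$ and $0<\beta<1/2$, and let $\mu$ be a $\beta$-balanced quality measure.*

*(a) If $(*)$ holds, then DOC returns an $\alpha$-dense 2-approximate solution with probability at least $1-1/e>1/2$.*

*(b) Whether or not $(*)$ holds, DOC without the density test returns a 2-approximate solution with probability at least $1-1/e$.*

PROOF. Apply Lemma 1 to an optimal cluster, and let $(C,D)$ come from a good trial. It suffices to show that $(C,D)$ is kept and has quality at least $\mu^*$. If $D=D^*$, then $C\supseteq C^*$ and both claims hold.

Otherwise $|C^*\cap B_{p,D}|>(2\beta)^j|C^*|$. In particular $|C|>\beta^j|C^*|$, so (1) gives (b). For (a), cut the box by the $j$ hyperplanes $x_k=p_k$, $k\in D\setminus D^*$. One of the $2^j$ pieces contains a set $C'\subseteq C^*$ of more than $\beta^j|C^*|$ points. Then $(C',D)$ has width $w$, and its quality exceeds $\mu^*$ by (1). So this case cannot occur under $(*)$. □

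Part (a) contains Theorem 1 of [4], with the assumption under which it is proved there made explicit.

**Running time.** For fixed $\alpha$ and $\beta$, a trial takes $O(nd)$ time. There are $O(d^{c})$ trials, where $c=\log(2/\alpha)/\log(1/(2\beta))$. The total is $O(nd^{c+1})$, as in [4].

### 3.2 Using smaller samples

The factor 2 in (3) was needed only for cutting the box, which part (b) does not do. Removing it shortens the samples and widens the range of $\beta$.

**COROLLARY 1.** *Let $0<\alpha,\beta<1$, and let $\mu$ be a $\beta$-balanced quality measure. Run DOC without the density test, with $r=\lceil\log(2d)/\log(1/\beta)\rceil$ and $m=\lceil3/\alpha^r\rceil$. It returns a 2-approximate solution with probability at least $1-1/e$. For fixed $\alpha$ and $\beta$, it takes $O(nd^{1+\log\alpha/\log\beta})$ time.*

PROOF. In place of (2) we have $\beta^r\le1/(2d)$ and $e^{-m\alpha^r/3}\le 1/e<1/2$. The proof of Lemma 1 therefore applies with $\beta$ in place of $2\beta$. For an optimal $(C^*,D^*)$, a good trial has either $D=D^*$ and $C\supseteq C^*$, or $|C|>\beta^j|C^*|$. Its quality is at least $\mu^*$, by monotonicity in the first case and by (1) in the second. The time bound follows from $\alpha^{-r}\le\alpha^{-1}(2d)^{\log\alpha/\log\beta}$. □

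Olson and Lyons [3] reached this running time earlier with a different algorithm.

## 4. A COUNTEREXAMPLE ON EIGHT POINTS

We now show that the guarantee fails if the density test is kept and $(*)$ is dropped. Take

$$d=8,\qquad w=1,\qquad\alpha=7/8,\qquad\beta=1/4,\qquad\mu(a,b)=a\cdot4^b .$$

These values meet all the hypotheses printed in [4, Theorem 1], and they give $r=4$. Let $S=\{2e_1,\dots,2e_7,z\}$, where $e_i$ is the $i$th unit vector and $z=(4,\dots,4)$. The cluster $(S\setminus\{z\},\{8\})$ is $\alpha$-dense and has width $w$, so $\mu^*\ge28$.

Consider any trial, and let $Y$ be the set consisting of its seed and its sample points, so that $|Y|\le5$. There are three cases.

1. If $z\notin Y$, then $D$ contains 8 and every $i\le7$ with $2e_i\notin Y$. The seed is zero on these coordinates, so they exclude every point outside $Y$. Thus $C=Y$.
2. If $Y=\{z\}$, then $D=[8]$, and again $C=Y$.
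3. If $Y$ contains $z$ and another point, then $D=\emptyset$ and $C=S$.

In the first two cases $|C|\le5<\alpha n=7$, and the cluster is discarded. In the third case its quality is 8. So DOC never returns a 2-approximate solution on this input.

## 5. CONCLUSIONS

The guarantee for DOC follows from counting the samples that fit inside a sparsely populated box. For any dense target cluster, the count shows that some trial is likely either to recover the target or to beat it. Condition $(*)$ rules out the second outcome for an optimal target. It is needed only because the density test might discard the better cluster, and without that test the guarantee on width and quality holds for every $\alpha$.
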